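# Hierarchical Tensor Decomposition One Edge at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the structure theorem behind the tensor view of latent tree graphical models (Song et al., 2013): if the matricization of a tensor at every edge of a tree has rank at most $k$, then the tensor has a hierarchical rank $k$ decomposition. Existing proofs need a lemma that relates different edges. We give a proof with no such lemma. It starts from a trivial factorization and narrows each edge separately, using only the identity $PP^\dagger P=P$.

For misspecified models, truncating the pseudo-inverse in the same construction gives squared error at most $d\epsilon$, where $d$ is the number of edges and $\epsilon$ is the largest truncation error at a single edge. Song et al. state this bound for their recursive algorithm. We show that their statement is false in general. We prove it after changing either the algorithm's linker matrices or the matrices it uses to compress each side of an edge.

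## 1. Introduction

A latent tree graphical model describes many observed variables through a few small tables. Spectral algorithms estimate such a description by linear algebra (Hsu et al., 2009; Parikh et al., 2011), and Song et al. (2013) interpreted these algorithms as hierarchical tensor decompositions. Their framework rests on their Theorem 2, which says that rank bounds at the individual edges guarantee a single decomposition meeting all the bounds at once. We take this as their main theorem, and we also treat their approximation guarantees, Theorems 4 and 5.

The proofs we know follow four routes, each with an auxiliary result linking different edges:

- Oseledets (2011) and Song et al. (2013) split the tensor and prove that the pieces inherit the rank bounds at the remaining edges.
- The subspace approach (Hackbusch & Kühn, 2009; Grasedyck, 2010) proves that the column space at a node lies in the tensor product of those at its children, and then expands bases. Hoşten et al. (2026, Propositions 2.2 and 2.5) give a recent account.
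- Shi et al. (2006) and Barthel (2025) build a canonical form that displays compatible singular value decompositions (SVDs) at all edges.
- Jovcheva et al. (2025, Lemma 3.1 and Theorem 3.9) come closest to our argument. They narrow an edge whenever an adjacent factor is rank deficient. An induction on depth then shows that full rank passes from single factors to whole subtrees.

The first contribution of this paper is a proof that needs no auxiliary result of this kind (§3). The tensor never changes during the proof, so the hypothesis applies directly at every step. There is no root, prescribed order of edges or choice of compatible bases, and the proof works over any field. The matrix we place on an edge is known as a numerical truncation device in tensor renormalization (Corboz et al., 2014; Iino et al., 2019, Appendix A; Gray & Chan, 2022, Appendix B). Our observation is that applying it to a trivial factorization proves the whole theorem.

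The second contribution concerns misspecified models (§4). Theorems 4 and 5 of Song et al. cannot be proved as stated: we give a counterexample on the tree of their worked example. We also prove their bounds, with the same constants, in two corrected forms. The error estimate we use is that of Grasedyck (2010). Inserting truncations from the root outwards follows Barthel (2025), who extends Verstraete & Cirac (2006). Our version dispenses with the canonical form from which Barthel starts.

## 2. Background

**Matricizations.** Let $\mathcal T$ be a finite tree with $d$ edges and leaves $X_1,\dots,X_O$. Let $\mathcal P$ be a real tensor with entries $P(x_1,\dots,x_O)$. Removing an edge $e$ separates the leaves into two groups. The matrix $P_e$ lists the entries of $\mathcal P$, with one group indexing rows and the other indexing columns.

The pseudo-inverse of a matrix $S$ satisfies $SS^\dagger S=S$ and $\operatorname{rank}S^\dagger=\operatorname{rank}S$. We write $S_{(k')}$ for an SVD of $S$ truncated to its $k'$ largest singular values.

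**Factorizations on a tree.** A *factorization* assigns to each edge $e$ an index $x_e$ with finitely many values. The number of values is the *width* of $e$. It assigns to each node $v$ a factor $F_v$, which is a function of the indexes of the edges at $v$, and also of $x_i$ if $v=X_i$. Its *value* is the tensor

$$Q(x_1,\dots,x_O)=\sum_{(x_e)_e}\ \prod_v F_v .$$

Fix an edge $e$ and sum over the other edge indexes, separately on the two sides of $e$. This gives

$$Q_e=L_eR_e, \tag{1}$$

where $x_e$ indexes the columns of $L_e$ and the rows of $R_e$. Each of these matrices depends only on the factors on its own side.

**Inserting a matrix.** Let $M$ be a square matrix indexed by $x_e$, of rank at most $k$. Write $M=CD$, where $C$ has $k$ columns, padding with zeros if necessary. To *insert* $M$ on $e$, multiply $C$ into the factor at the $L_e$ end of $e$, and $D$ into the factor at the other end. The value becomes $L_eMR_e$ and the width of $e$ becomes $k$. No other width changes.

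**Hierarchical decompositions.** Algorithm 1 of Song et al. picks an edge and writes the current matricization as $S=FMG^\top$, with a *linker* $M$ of rank $k$. It regards $F$ and $G$ as tensors on the two subtrees, each with a dummy leaf for its column index. It then recurses until every original edge has been cut. The class $\mathcal H(\mathcal T,k)$ consists of the tensors that can be decomposed exactly in this way.

These are precisely the values of factorizations with all widths $k$. Given such a factorization, (1) is a valid step at any edge, with linker $I_k$. Both halves are already factorized with widths $k$, so the recursion continues in any order. Conversely, splitting each linker as $CD$ turns the output of the recursion into such a factorization. In particular, by (1), every edge matricization of a tensor in $\mathcal H(\mathcal T,k)$ has rank at most $k$.

## 3. Hierarchical Structure from Low Rank Matricizations

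We now prove Theorem 2 of Song et al.

**Theorem 1** *If $\operatorname{rank}P_e\le k$ for every edge $e$ of $\mathcal T$, then $\mathcal P\in\mathcal H(\mathcal T,k)$.*

**Proof** First, $\mathcal P$ has some factorization. Let every edge index range over all tuples $y=(y_1,\dots,y_O)$. Let each factor be the indicator that its edges carry the same tuple $y$ and, at a leaf $X_i$, that $y_i=x_i$. Multiply one of the factors by $P(y)$. Since $\mathcal T$ is connected, the value is $\mathcal P$.

Now take any factorization of $\mathcal P$ and any edge $e$, so that $P_e=L_eR_e$. Insert on $e$ the matrix

$$M=R_e\,P_e^\dagger\,L_e, \tag{2}$$

whose rank is at most $\operatorname{rank}P_e\le k$. The value is still $\mathcal P$, because

$$L_eMR_e=P_eP_e^\dagger P_e=P_e .$$

The width of $e$ is now $k$, and the other widths are unchanged. Do this once for each edge. ■

The same proof allows a different bound $k_e$ at each edge. It also holds over any field. We used only a matrix $G$ with $P_eGP_e=P_e$ and $\operatorname{rank}G=\operatorname{rank}P_e$, and Gaussian elimination provides one.

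**A tree with six leaves.** In the example of Song et al., a node $X_{10}$ is joined to $X_7,X_8,X_9$, which carry the leaf pairs $\{X_1,X_2\}$, $\{X_3,X_4\}$, $\{X_5,X_6\}$. If each leaf has $n$ states, all nine edges start with width $n^6$. Nine insertions, in any order, leave six $n\times k$ matrices and four $k\times k\times k$ tensors.

## 4. Analysis for Misspecified Models

Suppose now that we ask for a rank $k'$ that may be too small. Put

$$\epsilon_e=\min_{\operatorname{rank}Z\le k'}\|P_e-Z\|_F^2,\qquad \epsilon=\max_e\epsilon_e .$$

The minimum is attained at $Z=(P_e)_{(k')}$ (Eckart & Young, 1936). We seek $\mathcal Q\in\mathcal H(\mathcal T,k')$ such that

$$\|\mathcal P-\mathcal Q\|_F^2\ \le\ \sum_e\epsilon_e\ \le\ d\epsilon\ \le\ d\,\|\mathcal P-\mathcal Q^*\|_F^2\quad\text{for all }\mathcal Q^*\in\mathcal H(\mathcal T,k'). \tag{3}$$

This chain contains the conclusions of Theorems 4 and 5 of Song et al. Only the first inequality needs work, since the last follows from $\operatorname{rank}Q^*_e\le k'$.

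Their algorithm produces $\mathcal Q$ as follows. For the current matricization $S$, it takes matrices $A$ and $B$, recurses on the factors $SB$ and $A^\top S$, and joins them by a linker $M^*$. Their theorems assume that at every step

$$\operatorname{rank}(SB)=\operatorname{rank}(A^\top S)=\operatorname{rank}S. \tag{4}$$

Under (4), $SB$ has the column space of $S$ and $A^\top S$ has its row space. The linker in their equation (6) then reduces to

$$M^*=(SB)^\dagger\,S_{(k')}\,(A^\top S)^\dagger . \tag{5}$$

### 4.1. Approximation Guarantee

To obtain (3), it is enough to truncate the pseudo-inverse in (2).

**Theorem 2** *Take any factorization of any tensor $\mathcal P$. From this factorization compute, for every edge $e$,*

$$M_e=R_e\,\big((P_e)_{(k')}\big)^\dagger L_e, \tag{6}$$

*and insert all these matrices. The resulting value $\mathcal Q$ lies in $\mathcal H(\mathcal T,k')$ and satisfies (3).*

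**Proof** Each $M_e$ has rank at most $k'$, so $\mathcal Q\in\mathcal H(\mathcal T,k')$. Choose a root. Exchanging the sides of an edge only transposes (6), so we may take $L_e$ to be the side away from the root. Then

$$L_eM_e=\Pi_eL_e,\qquad\text{where }\ \Pi_e=P_e\big((P_e)_{(k')}\big)^\dagger$$

is the orthogonal projection onto the column space of $(P_e)_{(k')}$.

Insertions on different edges act on different indexes, so we may perform them in order of increasing distance from the root. When we reach $e$, no factor of $L_e$ has been touched. The current value $\mathcal Y$ therefore has $Y_e=L_eR'$ for some $R'$, and the insertion turns this into $L_eM_eR'=\Pi_eY_e$. By Pythagoras,

$$\|P_e-\Pi_eY_e\|_F^2=\|(I-\Pi_e)P_e\|_F^2+\|\Pi_e(P_e-Y_e)\|_F^2\le\epsilon_e+\|\mathcal P-\mathcal Y\|_F^2 .$$

Thus the squared error starts at zero and grows by at most $\epsilon_e$ at edge $e$. ■

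Theorem 2 gives a first correction of the algorithm, valid for every order of cuts and all $A,B$ satisfying (4). Run the recursion with the untruncated linkers $N=(SB)^\dagger S(A^\top S)^\dagger$. By (4) we have $S=(SB)N(A^\top S)$. Absorbing each $N$ into its row side therefore gives a factorization of $\mathcal P$. Applying Theorem 2 amounts to using $NM_e$ as the linker in place of $M^*$. All the other factors, including marginal probability tables, stay the same.

### 4.2. Recursion with Singular Vectors

A second correction keeps the recursion and the linker (5), and specifies $A$ and $B$.

**Theorem 3** *At each step let $S=U\Sigma V^\top$ be an SVD with $\Sigma$ invertible. Take $A=U$ and $B=V$, and obtain $S_{(k')}$ from this SVD. Then (4) holds, and for every order of cuts the output of the recursion with linkers (5) satisfies (3).*

**Proof** The factors are $SB=U\Sigma$ and $A^\top S=\Sigma V^\top$, which gives (4). The linker is $M^*=\Sigma^{-1}E$, where the diagonal zero-one matrix $E$ keeps the first $k'$ coordinates (all of them if there are fewer). So the output arises by inserting the matrices $E$ into the exact decomposition of $\mathcal P$ with linkers $\Sigma^{-1}$. We show that $E$ is the matrix (6).

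In the exact decomposition, write the two sides of $e$, without its linker, as $\bar U_e\Sigma$ and $\Sigma\bar V_e^\top$. Then $P_e=\bar U_e\Sigma\bar V_e^\top$. Each row mode of $S$ is either an original leaf or the dummy leaf of an edge $f$ cut earlier. A dummy leaf is joined through the linker of $f$ to the far side of $f$. Hence, up to the order of rows, $\bar U_e=JU$, where $J$ is a Kronecker product of identity matrices and earlier matrices $\bar U_f$ or $\bar V_f$. The same holds for $\bar V_e$ with $V$ in place of $U$.

By induction on the cuts, $\bar U_e$ and $\bar V_e$ have orthonormal columns, so $\bar U_e\Sigma\bar V_e^\top$ is an SVD of $P_e$. Absorbing the linker into the row side gives $L_e=\bar U_e$ and $R_e=\Sigma\bar V_e^\top$. Therefore

$$M_e=\Sigma\bar V_e^\top\,\big(\bar V_e\Sigma^{-1}E\,\bar U_e^\top\big)\,\bar U_e=E,$$

and Theorem 2 applies. ■

### 4.3. Recursion with Marginals

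Some correction is necessary. In the worked example of Song et al., $A$ and $B$ sum out all variables but one on their respective sides. With this choice, the ratio of the error to $\epsilon$ is unbounded on a fixed tree.

**Theorem 4** *Let $\mathcal T$ be the tree with six leaves from §3, and let $m\ge3$ be an integer. There is a latent tree model on $\mathcal T$, with $k=2$ hidden states and $m+1$ observed states, with the following property. Run the recursion with $k'=1$, marginalizing $A$ and $B$, linkers (5), and first cut $(X_7,X_{10})$. Then (4) holds at every step, but*

$$\|\mathcal P-\mathcal Q\|_F^2=m\epsilon,\qquad \min_{\mathcal Q^*\in\mathcal H(\mathcal T,1)}\|\mathcal P-\mathcal Q^*\|_F^2=\epsilon>0 .$$

**Proof** Let $a\in\mathbb R^{m+1}$ be the point mass on one state and $b$ the uniform distribution on the other $m$ states. Then $a^\top b=0$, $\|a\|^2=1$ and $\|b\|^2=1/m$. Define $w\in(0,1)$ by $w/(1-w)=\sqrt{m-1}/m^3$, and put

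$$\mathcal P^{[j]}=w\,a^{\otimes j}+(1-w)\,b^{\otimes j},\qquad \mathcal P=\mathcal P^{[6]} .$$

This is a latent tree model whose hidden variables are all copies of one binary variable. Its marginal on any $j$ leaves is $\mathcal P^{[j]}$, so every tensor in the recursion has this form. The first cut has $j=6$ and produces orders $3$ and $5$. Orders never increase, so every later cut has $j\le5$.

A matricization of $\mathcal P^{[j]}$ is $S=w\,a_1a_2^\top+(1-w)\,b_1b_2^\top$, where $a_i$ and $b_i$ are tensor powers of $a$ and $b$. Since $a_i\perp b_i$, its nonzero singular values are $w$ and $(1-w)m^{-j/2}$. Moreover,

$$SB=w\,a_1a^\top+(1-w)\,b_1b^\top,\qquad A^\top S=w\,a\,a_2^\top+(1-w)\,b\,b_2^\top .$$

Both have rank $2$, so (4) holds. By orthogonality, the linker (5) is a multiple of $aa^\top$ when $w$ is the larger singular value, and a multiple of $bb^\top$ when $w$ is the smaller.

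Our choice of $w$ gives

$$(1-w)m^{-3}<w<(1-w)m^{-5/2}.$$

So the first linker is a multiple of $aa^\top$, and all later linkers are multiples of $bb^\top$. The final factor at $X_{10}$ is $\mathcal P^{[3]}$, and it meets linkers of both kinds. The first kind annihilates $b^{\otimes3}$ and the second annihilates $a^{\otimes3}$. Hence $\mathcal Q=0$.

At every edge, $\epsilon_e=(1-w)^2m^{-6}=\epsilon$. Since $w^2=(m-1)\epsilon$, we get $\|\mathcal P-\mathcal Q\|_F^2=w^2+\epsilon=m\epsilon$. Finally, $w\,a^{\otimes6}\in\mathcal H(\mathcal T,1)$ attains the lower bound $\epsilon$. ■

The tree has $d=9$ edges, so $m=10$ (that is, $w=3/1003$) contradicts Theorems 4 and 5 of Song et al. The computation is the same if the leaf edges are left uncut, as in their example. The step that fails is their inequality (9), which bounds the effect of decomposing the remaining factor by $\epsilon$ per edge. Here that effect is $(m-1)\epsilon$, because the dominant component of the marginal differs from the dominant component of $\mathcal P$.

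## 5. Conclusions

An edge of a tree factorization can be narrowed to the rank of its matricization without changing the tensor or any other width. This one step proves the structure theorem of Song et al. in full generality. Its truncated form gives the $d\epsilon$ bound from any exact factorization. For their recursive algorithm, the rank condition (4) alone does not imply that bound. The bound does hold when the linkers are computed from the whole tensor, or when $A$ and $B$ consist of singular vectors.

## References

Barthel, T. Tree tensor network states represent low-energy states faithfully. arXiv:2512.20215, 2025.

Corboz, P., Rice, T. M., and Troyer, M. Competing states in the t-J model: uniform d-wave state versus stripe state. *Physical Review Letters*, 113:046402, 2014.

Eckart, C. and Young, G. The approximation of one matrix by another of lower rank. *Psychometrika*, 1(3):211–218, 1936.

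Grasedyck, L. Hierarchical singular value decomposition of tensors. *SIAM Journal on Matrix Analysis and Applications*, 31(4):2029–2054, 2010.

Gray, J. and Chan, G. K.-L. Hyper-optimized approximate contraction of tensor networks with arbitrary geometry. arXiv:2206.07044, 2022.

Hackbusch, W. and Kühn, S. A new scheme for the tensor representation. *Journal of Fourier Analysis and Applications*, 15(5):706–722, 2009.

Hoşten, S., Chakrabarty Paul, N., Schmidt, O. T. P., and Skurt, D. Equations of tree tensor network varieties. arXiv:2608.19071, 2026.

Hsu, D., Kakade, S., and Zhang, T. A spectral algorithm for learning hidden Markov models. In *Conference on Learning Theory*, 2009.

Iino, S., Morita, S., and Kawashima, N. Boundary tensor renormalization group. arXiv:1905.02351, 2019.

Jovcheva, J., Seynnaeve, T., and Vannieuwenhoven, N. Minimality of tree tensor network ranks. arXiv:2509.09463, 2025.

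Oseledets, I. V. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33(5):2295–2317, 2011.

Parikh, A., Song, L., and Xing, E. P. A spectral algorithm for latent tree graphical models. In *International Conference on Machine Learning*, 2011.

Shi, Y.-Y., Duan, L.-M., and Vidal, G. Classical simulation of quantum many-body systems with a tree tensor network. *Physical Review A*, 74:022320, 2006.

Song, L., Ishteva, M., Parikh, A., Xing, E., and Park, H. Hierarchical tensor decomposition of latent tree graphical models. In *International Conference on Machine Learning*, PMLR 28(3):334–342, 2013.

Verstraete, F. and Cirac, J. I. Matrix product states represent ground states faithfully. *Physical Review B*, 73:094423, 2006.
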